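\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Simple Regret Analysis for Dynamic Coding in Deadline-Constrained Multi-Channel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a transmitter that serves packets with deadlines over costly channels of unknown reliability. Cayci and Eryilmaz showed that their policy UCB-Deadline has bounded regret when transmission is worthwhile, and logarithmic regret when it is not. We give a short proof of this theorem, in which one counting argument covers both cases. In the bounded case, the horizon is replaced by a random variable whose mean is controlled by a geometric series, so no second moment or tail bound for the number of idle frames is needed. The original statement requires two corrections, one for the gap in the logarithmic term and one for frames without arrivals. We show that both are necessary, and prove the corrected theorem with constants no larger than the original ones.
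\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{eal-time} traffic can be protected against channel outages by coding across parallel channels. Each channel use has a cost, so the right amount of redundancy depends on the reliability of the channels. A transmitter that does not know this reliability must learn it from feedback, and it receives feedback only when it transmits.

For this problem, Cayci and Eryilmaz \cite{CE} proposed UCB-Deadline, which plans each frame as if the channel mean were equal to an upper confidence bound (UCB). Their main result \cite[Thm.~1]{CE} is that the regret is logarithmic when the mean is below a critical point, and bounded otherwise. The second case is the harder one. The confidence width in frame $n$ is of order $\sqrt{\log n/s_n}$, where $s_n$ is the number of samples collected so far. One must show that $s_n$ outgrows $\log n$, although the policy may stop sampling after bad luck.

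In this paper, we settle this point with one inequality. Since $s_n$ is nondecreasing, for $\epsilon>0$ and $n\le N$ we have
\begin{equation}
\label{eq:key}
n e^{-\epsilon s_n}\le \Phi:=\sum_{k=1}^N e^{-\epsilon s_k}.
\end{equation}
This lets $\Phi$ take the place of the horizon $N$ in the logarithmic bound. The mean of $\Phi$ is easy to control: an idle frame contributes at most $1$, and the other frames have distinct values of $s_k$, so they contribute a geometric series.

The proof in \cite{CE} rests on two lemmas and four auxiliary claims. It reduces the policy to one with three decision regions, estimates the second moment of the number of idle frames, and sums the resulting tail bounds over time. The closest earlier work is that of Lattimore and Munos \cite{LM} on structured bandits, whose advertising example has the same two regimes. They stop the logarithmic bound at a deterministic time, and control the later rounds by a tail bound on the number of suboptimal pulls. Inequality (\ref{eq:key}) removes the need for the reduction, the second moment, the split in time and these tail bounds. Related bounded-regret results for other algorithms appear in \cite{Gupta,Cohen}.

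Our other tools are standard. The union bound over sample sizes is from \cite{Auer}, and counting errors by sample size instead of by time is familiar from \cite{GC} and \cite[Ch.~8]{LS}. Inequality (\ref{eq:key}) itself is the elementary bound on a term of a decreasing series. Our contribution is its use in place of the steps listed above.

\section{Channel Coding and Learning Problem}
We use the model of \cite{CE}. Time is divided into frames of $T\ge1$ slots.

\textbf{Channel Process:} There are $K\ge 1$ channels, possibly infinitely many. Each is ON with unknown probability $\mu^*\in[0,1]$, independently across channels and slots.

\textbf{Arrival Process:} Frame $n$ starts with $A(n)\in\mathcal{A}=\{0,\ldots,A_{max}\}$ packets, which expire when it ends. The arrivals are iid and independent of the channels. We write $\alpha_a=\bbP(A(n)=a)$, and assume that the probability of a nonempty frame,
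\[
p=1-\alpha_0,
\]
is positive.

\subsection{Rate Allocation Problem}
In a slot with $X$ packets waiting, the controller chooses an $(m,x)$ code with $m\le K$ and $x\le X$. It pays $dm$, where $d\in(0,1]$, and then observes the states of the $m$ channels used. The $x$ packets are delivered if at least $x$ of these channels are ON, and otherwise remain in the queue. An expired packet costs $\lambda\ge0$. Thus a frame with $a$ arrivals, $D$ deliveries and $U$ channel uses has revenue
\begin{equation}
\label{eq:rev}
J=(1+\lambda)D-dU-\lambda a .
\end{equation}

Let $V_a(\pi,\mu)$ be the expected revenue of a deterministic policy $\pi$ when the channel mean is $\mu$. For each belief $\mu\in[0,1]$, fix a maximizer $\pi_a^*(\mu)$ by backward induction on the slot and the queue length. Beliefs above $1$ are treated as $1$.

\subsection{Regret of a Learning Policy}
A learning policy chooses the rate allocation policy for frame $n$ from the earlier feedback and the arrivals so far. Let $J_a^*=V_a(\pi_a^*(\mu^*),\mu^*)$. The regret $\bar R_N$ is the expected difference between $\sum_{n\le N}J^*_{A(n)}$ and the revenue of the first $N$ frames. The loss from acting on the belief $\mu$ is
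\[
r_a(\mu)=J_a^*-V_a(\pi_a^*(\mu),\mu^*).
\]
If frame $n$ uses $\pi^*_{A(n)}(\bar\mu_n)$, where $\bar\mu_n$ is determined before that frame, then independence gives
\begin{equation}
\label{eq:regret}
\bar R_N=\sum_{a\in\mathcal A}\alpha_a\sum_{n=1}^N\E[r_a(\bar\mu_n)].
\end{equation}

\section{Properties of the Optimal Policy}
We need two facts about $\pi_a^*$. The first identifies the critical point, which \cite{CE} locates within a factor of two for general arrivals.

\begin{proposition}[Critical point]
\label{prop:cp}
Let $\zeta=d/(1+\lambda)$. If $\mu<\zeta$, then $\pi_a^*(\mu)$ uses no channel. If $\mu\ge\zeta$ and $a\ge1$, then it uses at least one channel on every sample path. Here, as in \cite{CE}, the tie at $\mu=\zeta$ is resolved in favor of transmission.
\end{proposition}

\noindent The proof is in Appendix \ref{app:cp}.

\begin{proposition}
\label{prop:gap}
Each $\pi_a^*(\mu)$ uses at most $a/\zeta$ channels per slot. Moreover, there is $\Delta_a\in(0,1]$ such that
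\begin{equation}
\label{eq:gap}
r_a(\mu)=0\quad\text{for }\mu^*\le\mu<\mu^*+\Delta_a .
\end{equation}
\end{proposition}
\begin{proof}
With $X\le a$ packets waiting, using $m$ channels yields at most $X-dm$ in the rest of the frame, while idling yields $-\lambda X$. Hence $m\le X/\zeta$. It follows that only finitely many policies occur, and for each of them $V_a(\pi,\cdot)$ is a polynomial. Those that are strictly worse than $\pi_a^*(\mu^*)$ at $\mu^*$ remain so near $\mu^*$, and are not selected there.
\end{proof}

Following \cite{CE}, let $M_{max}\ge1$ bound the number of channel uses in a frame, and let $B_a$ satisfy $V_a(\pi_a^*(\mu),\mu^*)\ge-B_a$ for every belief $\mu$. Then $r_a\le J_a^*+B_a$. Any such constants may be used below. By Proposition \ref{prop:gap}, one choice is
\begin{equation}
\label{eq:const}
M_{max}=TA_{max}/\zeta,\qquad B_a=\lambda a+(1+\lambda)Ta .
\end{equation}

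\section{Learning with UCB-Deadline}
\subsection{The Algorithm}
Channels are chosen before their states are seen. We may therefore draw the observed states, in order of use, from one iid $Ber(\mu^*)$ sequence $Y_1,Y_2,\ldots$ that is independent of the arrivals. Let $\hat\mu_s=(Y_1+\cdots+Y_s)/s$.

\begin{definition}[UCB-Deadline \cite{CE}]
The policy starts with one sample, $Y_1$. Let $s_n$ be the number of samples available before frame $n$, so that $s_1=1$. In frame $n$, the policy runs $\pi^*_{A(n)}(\bar\mu_n)$, where
\[
\bar\mu_n=\hat\mu_{s_n}+c_{n,s_n},\qquad c_{n,s}=\sqrt{\frac{\beta\log n}{2s}} .
\]
\end{definition}

As in \cite{CE}, we take $\beta\ge4$ throughout. Call frame $n$ \emph{active} if $A(n)\ge1$ and $\bar\mu_n\ge\zeta$. By Proposition \ref{prop:cp}, an active frame adds at least one sample. Hence \emph{distinct active frames have distinct values of $s_n$}.

\subsection{Regret Analysis}
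We first state two lemmas, which count the frames in which the index is too low and too high, and then deduce the theorem.

\begin{lemma}
\label{lem:low}
Let $F=\sum_{n\ge1}\bbP(\bar\mu_n<\mu^*)$. Then $F\le M_{max}\pi^2/6$.
\end{lemma}

\begin{lemma}
\label{lem:high}
Let $\Delta\in(0,1]$ satisfy $\mu^*+\Delta\ge\zeta$, and put
\[
W=\sum_{n=1}^N\bbP(\bar\mu_n\ge\mu^*+\Delta),\qquad h=\frac{2\beta}{p\Delta^2}\ge 8 .
\]
\begin{enumerate}
\item We always have $W\le h\,(1+\frac12\log N)$.
\item If $\mu^*\ge\zeta$, then $W\le F+h\log(eh)$.
\end{enumerate}
\end{lemma}

\noindent Both parts of Lemma \ref{lem:high} come from the same count, and the second adds only (\ref{eq:key}). The lemmas are proved in Appendices \ref{app:low} and \ref{app:high}.

\begin{theorem}[Regret Upper Bounds]
\label{thm:main}
For $\beta\ge4$ and all $N\ge1$, UCB-Deadline satisfies the following.
\begin{enumerate}
\item If $\mu^*<\zeta$, then
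\[
\bar R_N\le\sum_{a\in\mathcal A}\alpha_aB_a\Big(\frac{2\beta\log N}{p(\zeta-\mu^*)^2}+1\Big).
\]
\item If $\mu^*\ge\zeta$, let $\Delta_a\in(0,1]$ be any numbers satisfying (\ref{eq:gap}), and let $h_a=2\beta/(p\Delta_a^2)$. Then
\[
\bar R_N\le\sum_{a\in\mathcal A}\alpha_a(J_a^*+B_a)\Big(M_{max}\frac{\pi^2}{3}+h_a\log(eh_a)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) Idling is optimal, so $J_a^*=-\lambda a\le0$ and $r_a(\mu)\le B_a\I_{\{\mu\ge\zeta\}}$. Take $\Delta=\zeta-\mu^*$. By (\ref{eq:regret}), it suffices to show that $W\le1+h\log N$. For $N\ge8$ this follows from the first part of Lemma \ref{lem:high}, since $\log N\ge2$. For $N\le7$ we have $W\le N\le1+8\log N$.

2) By (\ref{eq:gap}),
\[
r_a(\mu)\le(J_a^*+B_a)\big(\I_{\{\mu<\mu^*\}}+\I_{\{\mu\ge\mu^*+\Delta_a\}}\big).
\]
Hence (\ref{eq:regret}) and the second part of Lemma \ref{lem:high} give
\begin{equation}
\label{eq:withF}
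\bar R_N\le\sum_{a\in\mathcal A}\alpha_a(J_a^*+B_a)\big(2F+h_a\log(eh_a)\big),
\end{equation}
and Lemma \ref{lem:low} completes the proof.
\end{proof}

A companion result \cite[Thm.~2]{CE} states that these orders are optimal. Only the logarithmic case needs an argument. It also needs a hypothesis on the competing policy, since a policy that never transmits has no regret when $\mu^*<\zeta$. For completeness, we include the classical change of measure \cite{LR} in the form used in \cite{BPR,LM}.

\begin{theorem}[Order Optimality]
Let $\mu^*<\zeta<\mu'<1$. If a learning policy has regret $\bar R'_N\le N^{o(1)}$ under the mean $\mu'$, then its regret under $\mu^*$ satisfies $\liminf_N\bar R_N/\log N>0$.
\end{theorem}

\begin{proof}
Let $g=(1+\lambda)(\zeta-\mu^*)$ and $g'=(1+\lambda)(\mu'-\zeta)$. Let $q_n$ and $q_n'$ be the probabilities, under the two means, of transmitting in frame $n$ given $A(n)\ge1$. By Appendix \ref{app:cp}, a channel use loses at least $g$ in expectation under $\mu^*$, and an idle nonempty frame loses at least $g'$ under $\mu'$. Thus
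\begin{align*}
\bar R_N/g&\ge\E[s_{N+1}]-1\ge p\textstyle\sum_{n\le N}q_n,\\
\bar R'_N/g'&\ge p\textstyle\sum_{n\le N}(1-q_n').
\end{align*}
By the chain rule, the two laws of the data available in frame $n$, given $A(n)\ge 1$, have divergence $\kappa\E[s_n]$, where $\kappa=\mathrm{KL}(Ber(\mu^*)\|Ber(\mu'))$. The Bretagnolle--Huber inequality \cite[Thm.~14.2]{LS} states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. So $q_n+1-q_n'\ge\frac12e^{-\kappa\E[s_n]}$, and summing gives
\[
\bar R_N/g+\bar R_N'/g'\ge\tfrac12\,pN e^{-\kappa(1+\bar R_N/g)} .
\]
Taking logarithms along any subsequence with $\bar R_N=O(\log N)$ yields $\bar R_N\ge(g/\kappa-o(1))\log N$.
\end{proof}

\section{Comparison with the Original Bounds}
This section checks that Theorem \ref{thm:main} loses nothing against \cite[Thm.~1]{CE}. In place of our two large parentheses, that theorem prints
\begin{gather}
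\frac{2\beta\log N}{(d-\mu^*)^2}+TM_{max}\frac{\pi^2}{6},\label{eq:old1}\\
TM_{max}\frac{\pi^2}{3}+\Psi\Big(\frac{(\zeta_a^u-\mu^*)^2}{2\beta}\Big).\label{eq:old2}
\end{gather}
Here $\zeta_a^u\le1$ is the right endpoint of the largest interval containing $\mu^*$ on which $\pi_a^*$ is constant,
\[
\Psi(\epsilon)=n_\epsilon+TM_{max}\frac{\pi^2}{2}\sum_{n\ge1}\Big(n-\frac{\log(n+1)}{\epsilon}\Big)^{-2},
\]
and $n_\epsilon$ is the least positive integer $n$ with $n>\log(n+1)/\epsilon$.

\subsection{The Constants}
Let $p=1$. Our first bound implies (\ref{eq:old1}) with $\zeta$ in place of $d$, which is the form reached at the end of the proof in \cite{CE}.

For the second, take $\Delta_a=\zeta_a^u-\mu^*$ and $\epsilon=1/h_a\le1/8$. Since $n\le8\log(n+1)$ for $n\le15$, we have $n_\epsilon\ge16$. Applying $n_\epsilon>h_a\log(n_\epsilon+1)$ twice gives first $n_\epsilon>h_a\log17>eh_a$, and then
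\begin{equation}
\label{eq:neps}
h_a\log(eh_a)<n_\epsilon\le\Psi(\epsilon).
\end{equation}
So we obtain (\ref{eq:old2}), even with the series in $\Psi$ deleted. If $\zeta_a^u=\mu^*$, then (\ref{eq:old2}) gives no finite bound, while ours is finite by Proposition \ref{prop:gap}.

The proof in \cite{CE} uses $M_{max}$ as we do, as a bound on channel uses. However, it is evaluated there as $TA_{max}/d$, which overlooks the penalty $\lambda$. This does not affect the first bound, and Appendix \ref{app:M} shows that (\ref{eq:old2}) holds with that value too.

\subsection{Necessity of the Two Corrections}
The remaining differences are the replacement of $d$ by $\zeta$ and the dependence on $p$. The printed bounds are false without them. In both examples below, $T=A_{max}=1$ and $B_a=(1+2\lambda)a$, as in (\ref{eq:const}). A sufficiently small positive $B_0$ would serve equally well.

\textbf{Example 1:} Let $\mu^*=0$. Every channel use loses $d$, so $\bar R_N=d\,\E[s_{N+1}-1]$. A nonempty frame is idle only if $s_n>\beta\log n/(2\zeta^2)$. Hence either $s_{N+1}>\beta\log(N/2)/(2\zeta^2)$, or all nonempty frames in $(N/2,N]$ are active. By the law of large numbers for the arrivals,
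\[
\liminf_{N\to\infty}\frac{\bar R_N}{\log N}\ge\frac{d\beta}{2\zeta^2}=\frac{\beta(1+\lambda)^2}{2d}.
\]
The coefficient of $\log N$ given by (\ref{eq:old1}) is $2\beta p(1+2\lambda)/d^2$. It is too small when $p=1$ and $\lambda$ is large, and also when $\lambda=0$ and $p<d/4$.

\textbf{Example 2:} Let $\mu^*=1/2$, $d=1/10$, $\lambda=0$ and $K\ge3$. The unique optimal code is $(3,1)$, with expected revenue $23/40$, so $\zeta_1^u>\mu^*$. If frame $1$ is empty, then the first nonempty frame has $\bar\mu_n\ge\sqrt{2\log2}>1$. It uses the code $(1,1)$, with expected revenue $16/40$. Thus $\lim_N\bar R_N\ge7(1-p)/40$, whereas the regret bound given by (\ref{eq:old2}) tends to $0$ with $p$.

\section{Conclusion}
We derived both regret bounds for UCB-Deadline from Hoeffding's inequality and a count of sample sizes. The step from logarithmic to bounded regret is the monotonicity inequality (\ref{eq:key}). The two lemmas use only that a frame yields boundedly many samples and that an active frame yields at least one. They therefore apply to any coding scheme with these two properties.

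\appendices

\section{Proof of Proposition \ref{prop:cp}}
\label{app:cp}
The number of deliveries is at most the number of ON channels used, whose mean is $\mu\E_\mu[U]$. By (\ref{eq:rev}), every policy satisfies
\[
V_a(\pi,\mu)+\lambda a\le(1+\lambda)(\mu-\zeta)\,\E_\mu[U].
\]
Equality holds for the idle policy and, if $a\ge1$, for a single use of the code $(1,1)$. A deterministic policy sees nothing random before its first channel use, so either it is idle or $U\ge1$ on every path. Hence idling is the only optimal policy if $\mu<\zeta$. For $a\ge1$, it is suboptimal if $\mu>\zeta$, and it ties with a transmitting policy if $\mu=\zeta$. \qed

\section{Proof of Lemma \ref{lem:low}}
\label{app:low}
Hoeffding's inequality \cite{Hoeffding} states that, for fixed $s\ge 1$ and $t\ge0$, each of the events $\hat\mu_s\ge\mu^*+t$ and $\hat\mu_s\le\mu^*-t$ has probability at most $e^{-2st^2}$. Thus $\bbP(\hat\mu_s+c_{n,s}<\mu^*)\le n^{-\beta}$. Since $s_n\le M_{max}n$, a union bound over $s$ gives $F\le M_{max}\sum_{n\ge1}n^{1-\beta}\le M_{max}\pi^2/6$. \qed

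\section{Proof of Lemma \ref{lem:high}}
\label{app:high}
Put $\epsilon=\Delta^2/(2\beta)$, so that $h=1/(p\epsilon)$. Since $A(n)$ is independent of $(s_n,\bar\mu_n)$, the quantity $pW$ is the expected number of nonempty frames $n\le N$ with $\bar\mu_n\ge\mu^*+\Delta$. These frames are active, so we may count their values $s=s_n$ instead. Each of them satisfies
\[
\text{(a)}\ \ \hat\mu_s\ge\mu^*+\Delta/4\qquad\text{or}\qquad\text{(b)}\ \ e^{2\epsilon s}\le n .
\]
Indeed, if (a) fails, then $c_{n,s}^2>9\Delta^2/16>\Delta^2/2$, which gives (b). By Hoeffding's inequality and $\beta\ge4$, the expected number of integers $s\ge1$ satisfying (a) is at most
\[
\sum_{s\ge1}e^{-s\Delta^2/8}\le\sum_{s\ge1}e^{-\epsilon s}\le\frac1\epsilon .
\]

1) Since $n\le N$, at most $\log N/(2\epsilon)$ values satisfy (b). Hence $W\le h(1+\frac12\log N)$.

2) By (\ref{eq:key}), condition (b) implies $e^{\epsilon s}\le ne^{-\epsilon s}\le\Phi$. Therefore
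\[
\epsilon s\le\log\Phi\le\log h-1+\Phi/h .
\]
The right side is positive because $h\ge8$, so at most $(\log h-1+\Phi/h)/\epsilon$ values satisfy (b). Adding the count for (a), taking expectations and dividing by $p$, we get
\[
W\le h\log h+\E[\Phi].
\]
Since $\zeta\le\mu^*$, the frames with $\bar\mu_n<\zeta$ contribute at most $F$ to $\E[\Phi]$. Given the past, each other frame is active with probability $p$. Active frames have distinct values of $s_n$, so
\[
\E[\Phi]\le F+\frac1p\,\E\Big[\sum_{n\text{ active}}e^{-\epsilon s_n}\Big]\le F+\frac1{p\epsilon}=F+h .
\]
Thus $W\le F+h\log(eh)$. \qed

\section{The Printed Value of $M_{max}$}
\label{app:M}
This appendix is not used in the proof of either theorem. It shows that, for $p=1$, the bound (\ref{eq:old2}) holds with any number $M_{max}\ge1$, and in particular with $TA_{max}/d$.

By the minimality of $n_\epsilon$, we have $0<n_\epsilon-\log(n_\epsilon+1)/\epsilon\le1$. The series in $\Psi$ is thus at least $1$, and (\ref{eq:old2}) is at least $n_\epsilon+5\pi^2T/6>n_\epsilon+8T$. By (\ref{eq:withF}) and (\ref{eq:neps}), it suffices to show that $F\le4T$.

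We use a Gaussian mixture, as in \cite{PKL}. Let $\phi_s=\exp(\frac32s(\hat\mu_s-\mu^*)^2)$. This is the average of $\exp(G\sqrt{3s}\,(\hat\mu_s-\mu^*))$ over an independent standard normal $G$. Write $\phi_{s+m}$ in this form, apply Hoeffding's lemma $\E[e^{\eta(Y_i-\mu^*)}]\le e^{\eta^2/8}$ \cite{Hoeffding} to the last $m$ samples, and integrate over $G$. With $\rho=m/(4s+m)$, this gives
\begin{align*}
\E[\phi_{s+m}\mid Y_1,\ldots,Y_s]&\le\sqrt{1+3\rho}\;\phi_s^{1-\rho}\\
&\le(e^{3/2})^\rho\phi_s^{1-\rho}\le\phi_s+e^{3/2}.
\end{align*}
In each slot, $m$ is chosen before the new samples are seen. Since $\phi_1\le e^{3/2}$, it follows that $\E[\phi_{s_n}]\le e^{3/2}Tn$. Finally, $\bar\mu_n<\mu^*$ implies $\phi_{s_n}>n^{3\beta/4}\ge n^3$. Markov's inequality now gives $F\le1+e^{3/2}T\sum_{n\ge2}n^{-2}\le4T$. \qed

\end{document}
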